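\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Sample and Communication Complexity of Constrained\\ Multi-Task Reinforcement Learning with Task-Dependent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained multi-task reinforcement learning (RL) asks for one stationary policy that maximizes the average return of $N$ tasks while keeping each return within prescribed bounds. The global convergence theory of decentralized policy gradient methods for this problem assumes that the tasks share a transition kernel. We determine the cost of the problem without that assumption.

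Consider $S$ states, $A$ actions, effective horizon $H\geq\max\{2,\log_AS\}$, and $N,A$ at most polynomial in $S$. We show that the minimax sample complexity for normalized accuracy $\epsilon$ is $\Theta(NS^2AH/\epsilon^2)$, with no logarithmic gap. Even agents that know their own tasks exactly and have unlimited computation must exchange $\Omega(NS^2A)$ bits. Estimating every model is therefore optimal in samples, and broadcasting every model is optimal in communication up to a factor $\log(H/\epsilon)$. We also locate the sources of this cost. At fixed horizon and accuracy, communication drops to $\Ot(SA+N)$ for a shared kernel, to $\Ot(S^2A)$ without constraints, and to $\Ot(S^2A+N)$ if the output may be a mixture of policies.
\end{abstract}

\section{Introduction}

In multi-task reinforcement learning (RL), one policy has to perform well in several Markov decision processes (MDPs). Maximizing the average return can sacrifice some tasks to others, so \citet{zeng2024} added a lower and an upper bound on the return of each task. They also gave primal-dual natural policy gradient and actor-critic algorithms in which each task belongs to one agent in a network. These algorithms are attractive because an agent never estimates a transition model and only sends policy parameters to its neighbors.

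The problem in \citet{zeng2024} is posed for tasks with their own transition kernels. This is the natural case when agents operate in different environments. The analysis, however, requires all kernels to be equal, since gradient domination can fail otherwise. The failure of that condition says little about what the agents need to learn or to tell each other. The same is true of the NP-hardness of planning with several models. A good policy may have a description of only $\Ocal(S)$ bits, whereas the models have about $NS^2A$ entries. One could hope that agents with enough local computation can still find the policy from far less than the models.

We prove that they cannot. In the worst case, the general problem requires as many samples as estimating all $N$ kernels, and essentially as much communication as broadcasting them. This holds under Slater's condition with a constant margin, with known rewards, and for arbitrary adaptive algorithms.

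\subsection{Main Contribution}

Our first contribution is the minimax sample complexity of the general problem (Theorem~\ref{thm:sample}). It is $\Theta(NS^2AH/\epsilon^2)$, which is sharp in all five parameters. In particular, the number of samples needed per task does not decrease as tasks are added.

Second, we show that any division of the agents into two halves must be crossed by $\Omega(NS^2A)$ bits (Theorem~\ref{thm:comm}). Every method that exchanges policies, gradients, or Q functions at logarithmic precision therefore needs a number of iterations at least nearly linear in $S$, even on a complete graph. Both lower bounds come from one inequality on mutual information and use no computational assumption.

Third, we show that the full cost arises only from the combination of different kernels, per-task constraints, and a single stationary policy (Theorem~\ref{thm:relax}). The table gives the number of bits, up to logarithms and polynomial factors in $H$ and $1/\epsilon$.

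\begin{center}
\begin{tabular}{lllll}
\toprule
Kernels & Constraints & Output & Upper bound & Lower bound\\
\midrule
different & yes & stationary & $NS^2A$ & $NS^2A$\\
different & no & stationary & $S^2A$ & $S^2A$\\
different & yes & mixture & $S^2A+N$ & $S^2A$\\
shared & yes & stationary & $SA+N$ & \\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}

Our results connect four lines of work, which also supply the tools of the proofs.

\noindent\textbf{Multi-Task and Federated Reinforcement Learning.}
The closest work is \citet{zeng2024}, whose formulation we study. For a shared kernel and no constraints, \citet{yang2024} obtain iteration counts nearly independent of $S$ and $A$. For different kernels, policy optimization guarantees typically concern stationary points or include an error that grows with heterogeneity \citep{zeng2021,jin2022}. Planning with several known models is NP-hard \citep{buchholz2019,steimle2021}, and \citet{kitamura2026} give related counterexamples and hardness results for robust MDPs. These hardness results do not bound samples or communication.

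\noindent\textbf{Sample Complexity.}
With a generative model, a single MDP takes $\widetilde\Theta(SAH/\epsilon^2)$ samples in our normalization \citep{azar2013}. The same rate holds with one approximately enforced constraint \citep{vaswani2022}. A factor $S^2$ is known to be necessary in reward-free exploration \citep{jin2020}, where the learner must serve every reward function. Here the rewards are fixed and known, and only one policy is requested. We borrow the slow exit of \citet{azar2013}, and the selection tree and paired perturbations of \citet{jin2020}. To our knowledge, no published work gives matching bounds for the constrained problem with different kernels.

\noindent\textbf{Multi-Distribution Learning.}
In supervised learning, adaptive sampling makes the costs of the hypothesis class and of the number of tasks additive \citep{blum2017,haghtalab2022}. \citet{zhang2024} show that randomized outputs are needed for this saving, and \citet{chen2022} prove related memory bounds for continual learning. Our separation between mixtures and stationary policies is analogous, although stationary policies are already allowed to randomize. Our upper bound for mixtures combines the reweighting scheme of this literature \citep{freund1997} with the sampled scenarios of \citet{ng2000}.

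\noindent\textbf{Communication Complexity.}
\citet{salgia2024} characterize the communication of federated Q-learning on a common MDP, where the number of bits is nearly linear in $SA$. Our proof uses the rectangle property and the spectral discrepancy method \citep{kushilevitz1997}, together with a direct sum argument in the style of \citet{baryossef2004}. The hard instances use sparse parity checks \citep{gallager1962}, a familiar source of gap instances \citep{schoenebeck2008}, and the standard clause-versus-variable consistency test \citep[see][]{hastad2001}. The new ingredients are an embedding of $\Theta(SA)$ such instances into two MDPs with $S$ states, and a gate through which constraints multiply the cost by $N$.

\section{Constrained Multi-Task Formulation}

There are $N$ tasks with $S$ states, $A$ actions, a common discount factor $\gamma\in(0,1)$, and a common initial distribution $\rho$. Task $i$ has kernel $P_i$ and reward $r_i$ with values in $[0,1]$. We write $H=1/(1-\gamma)$ and use normalized returns
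\[
J_i(\pi)=(1-\gamma)\,\E_{\pi,P_i}\Big[\sum_{t\geq0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0\sim\rho\Big]\in[0,1],\qquad J_0(\pi)=\frac1N\sum_{i=1}^NJ_i(\pi).
\]
Given real bounds $\ell_i,u_i$, the problem of \citet{zeng2024} is
\begin{equation}\label{eq:problem}
J^\star=\max_\pi\ J_0(\pi)\quad\text{subject to}\quad \ell_i\leq J_i(\pi)\leq u_i\quad(i=1,\dots,N),
\end{equation}
where $\pi$ ranges over randomized stationary policies. The policy does not observe the task.

\begin{definition}
A stationary policy $\pi$ is an $\epsilon$-solution if $J_0(\pi)\geq J^\star-\epsilon$ and $\ell_i-\epsilon\leq J_i(\pi)\leq u_i+\epsilon$ for all $i$. A mixed $\epsilon$-solution is a distribution over stationary policies whose expected returns satisfy the same inequalities.
\end{definition}

We bound each violation separately, so our lower bounds also apply when the sum of the violations must be small. An algorithm \emph{finds} a solution if it outputs one with probability at least $2/3$ on every instance satisfying the following condition.

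\begin{assump}[Slater's Condition]\label{as:slater}
Some stationary $\pi$ has $\ell_i+\frac14\leq J_i(\pi)\leq u_i-\frac14$ for all $i$.
\end{assump}

The large margin only strengthens the lower bounds. Our upper bounds need nothing beyond feasibility. We consider two access models, and measure worst-case cost in both.

\noindent\textbf{Samples.} Everything but the kernels is known. The algorithm adaptively chooses triples $(i,s,a)$ and receives independent draws from $P_i(\cdot\mid s,a)$. This model can simulate any collection of online trajectories.

\noindent\textbf{Communication.} Agent $i$ knows $(P_i,r_i,\ell_i,u_i)$ exactly. The agents have shared randomness and unlimited computation. They post bits that all agents can read, and one designated agent produces the output.

The lower bounds hold in the following range.

\begin{assump}[Parameter Range]\label{as:range}
For a fixed integer $D\geq1$,
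\[
2\leq N,A\leq S^D,\qquad H\geq\max\{2,\log_AS\},\qquad S\geq S_0,\qquad 0<\epsilon\leq\epsilon_0,
\]
where $S_0$ and $\epsilon_0$ are constants that depend only on $D$.
\end{assump}

Constants in $\Ocal,\Omega,\Theta$ may depend on $D$ and on nothing else. The notation $\Ot$ also hides polynomial factors in $H$, $1/\epsilon$, and $\log(NSA)$.

\section{Preliminary -- Pooling the Models}

The simplest approach to Eq.~\eqref{eq:problem} collects an approximation of every model in one place. It then solves the approximate problem, with slightly widened bounds, by exhaustive search. Standard arguments give its cost.

\begin{prop}\label{prop:pool}
For any feasible instance and $\epsilon\in(0,1)$, this approach finds an $\epsilon$-solution with
\[
\Ocal\Big(\frac{NSAH\,(S+\log(NSA))}{\epsilon^2}\Big)\ \text{samples},\qquad\text{or with}\qquad \Ocal\Big(NS^2A\log\frac{2H}{\epsilon}\Big)\ \text{bits}.
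\]
\end{prop}

This approach uses neither adaptivity nor interaction. The next two sections show that neither helps.

\section{Sample-Based Setting: Minimax Complexity}

\begin{thm}\label{thm:sample}
Under Assumption~\ref{as:range}, the least number of samples with which an algorithm can find an $\epsilon$-solution is
\[
\Theta\Big(\frac{NS^2AH}{\epsilon^2}\Big).
\]
\end{thm}

For accuracy $\delta=H\epsilon$ in the unnormalized returns, the rate is $NS^2A/((1-\gamma)^3\delta^2)$. If each agent follows one trajectory of length $K$, then $K=\Omega(S^2AH/\epsilon^2)$ for every $N$ in the range, even with free communication.

The main difficulty is that a policy is much shorter than the models. One cannot recover the models from the output, so a direct packing argument does not give the bound. We instead hide the solution in one of many places and make each place expensive to inspect.

We group tasks into pairs. At each of $\Theta(SA)$ state-action pairs, the two tasks of a pair encode strings $x$ and $y$ of length $\Theta(S)$ in their next-state distributions. A policy that uses this transition serves both tasks well only if the product $xy$ is close to a fixed linear code. Exactly one place has this property. The dual code has linear minimum distance, which makes a noisy codeword undetectable without $\Omega(S)$ bits of information about $x$ and $y$. Finally, a gate forces every nearly optimal, nearly feasible stationary policy to serve some pair of tasks. Inspecting the $\Theta(NSA)$ places thus takes $\Omega(NS^2A)$ bits of information, and one sample carries only $\Ocal(\epsilon^2/H)$ bits.

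\begin{remark}
The lower bounds in this paper persist under the uniform ergodicity assumed by \citet{zeng2024}, provided $H\geq2\max\{2,\log_AS\}$. Build the hard instance for discount $\gamma^2$ and replace each $P_i$ by $\gamma P_i+(1-\gamma)\rho$. The normalized occupancy equation for discount $\gamma$ is then the original equation for discount $\gamma^2$, so all returns are unchanged. Every policy now mixes at geometric rate $\gamma$, and a new sample can be simulated from at most one original sample.
\end{remark}

\section{Complexity Under Decentralized Computation}

We now remove the statistical difficulty by giving each agent its exact model.

\begin{thm}\label{thm:comm}
Let Assumption~\ref{as:range} hold. Divide the agents in any way into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and let communication inside each group be free. Every protocol that finds an $\epsilon$-solution sends
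\[
\Omega(NS^2A)
\]
bits between the groups.
\end{thm}

Theorem~\ref{thm:comm} matches Proposition~\ref{prop:pool} up to the factor $\log(2H/\epsilon)$. The match is up to a constant at fixed horizon and accuracy, which Assumption~\ref{as:range} permits when $A$ is a positive power of $S$. The theorem allows any number of rounds, and so applies directly to iterative methods.

\begin{cor}\label{cor:iter}
Under Assumption~\ref{as:range}, consider an algorithm that finds an $\epsilon$-solution.
\begin{enumerate}
\item Suppose that in each iteration each agent sends one vector of $SA$ numbers, of $b$ bits each, to all its neighbors. Then the algorithm needs $\Omega(S/b)$ iterations on every graph and $\Omega(NS/b)$ iterations on a ring.
\item Suppose that it visits the tasks in a fixed cyclic order and carries $M$ bits from each task to the next. Then it needs $\Omega(NS^2A/M)$ passes.
\end{enumerate}
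\end{cor}

For the first claim, the groups can simulate an iteration by exchanging $NSAb$ bits. If they are two arcs of a ring, $4SAb$ bits suffice. For the second, the memory moves between the two halves of the order twice per pass. The first claim covers any local update rule followed by consensus averaging, whatever critics or dual variables it uses.

\section{Complexity Under Relaxed Formulations}

We next ask which features of Eq.~\eqref{eq:problem} are responsible for its cost.

\begin{thm}\label{thm:relax}
The following upper bounds hold for all feasible instances and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Without constraints, an $\epsilon$-solution can be found with $\Ot(S^2A)$ samples, or with $\Ot(S^2A)$ bits.
\item[(b)] With constraints, a mixed $\epsilon$-solution can be found with $\Ot(S^2A+N)$ samples, or with $\Ot(S^2A+N)$ bits. It is uniform over $\Ocal(\epsilon^{-2}\log(2N/\epsilon))$ stationary policies.
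\item[(c)] Suppose that $\TV(P_i(\cdot\mid s,a),P_1(\cdot\mid s,a))\leq\Delta$ for all $i,s,a$ and a known $\Delta$. Then an $(\epsilon+4H\Delta)$-solution can be found with $\Ot(SA+N)$ bits.
\end{enumerate}
Conversely, under Assumption~\ref{as:range}, finding even a mixed $\epsilon$-solution without constraints takes $\Omega(S^2A)$ bits and $\Omega(S^2AH/\epsilon^2)$ samples. This remains true for instances with $\Delta\leq\epsilon/(\epsilon_0H)$.
\end{thm}

The extra factor $S$ in communication is thus caused by the difference between the kernels. It appears when $\Delta$ reaches order $\epsilon/H$, the level at which the difference can first change a return by $\epsilon$. The multiplicative factor $N$ is caused by asking one stationary policy to meet all the constraints. With a shared kernel, a mixture can be converted to a stationary policy by averaging occupancy measures. Theorems~\ref{thm:comm} and~\ref{thm:relax}(b) show that, for different kernels, the two kinds of output differ in cost by a factor of about $\min\{N,S^2A\}$.

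\section{Conclusion}

We determined the sample complexity of constrained multi-task RL with task-dependent dynamics up to a constant, and its communication complexity up to a factor $\log(H/\epsilon)$. In both models, pooling the tasks' models is essentially optimal. A substantial saving requires structure across the kernels or a weaker notion of solution.

The results have three limits. The upper bounds for different kernels are not computationally efficient. The constants in the lower bounds are small and have not been optimized. Finally, the lower bounds do not cover horizons below $\log_AS$ or superpolynomially many tasks or actions.

\appendix

\section{Additional Notations and Hard Instances}\label{sec:instances}

Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$. Under Assumption~\ref{as:range}, set
\[
c_0=\frac1{38400},\qquad \epsilon_0=\eta=\frac{c_0}{80\cdot16^D},\qquad \kappa=\frac{\eta}{10^4},\qquad \theta=\frac\epsilon\eta\in(0,1],\qquad m=2\Big\lfloor\frac{S}{88+8D}\Big\rfloor .
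\]
Note that $\gamma\geq1/2$ and $m=\Theta(S)$.

\subsection{Parity Checks}

\begin{lem}\label{lem:code}
There are indices $v(k,1),v(k,2),v(k,3)\in[m/2]$, for $k\in[m]$, with the following property. For every nonempty $U\subseteq[m]$ with $|U|\leq m/10^4$, some index occurs an odd number of times in the list $(v(k,t))_{k\in U,\,t\in[3]}$.
\end{lem}

Fix such indices. For $z\in\{\pm1\}^{m/2}$ and $x,y\in\{\pm1\}^m$, define
\[
\Gamma_k(z)=z_{v(k,1)}z_{v(k,2)}z_{v(k,3)},\qquad \operatorname{dist}(x,y)=\min_z\frac1m\big|\{k:x_ky_k\neq\Gamma_k(z)\}\big| .
\]
We call $(x,y)$ \emph{near} if $\operatorname{dist}(x,y)\leq2\eta$, and \emph{far} if $\operatorname{dist}(x,y)>1/20$.

The \emph{planted law} $\nu$ draws $x$ and $z$ uniformly and sets $y_k=x_k\Gamma_k(z)e_k$. Here each sign $e_k$ equals $-1$ with probability $\eta$, and all choices are independent.

\subsection{The Test Block}

The test block is a part of the MDP that comes in two types, 1 and 2. It has \emph{cells} $X_k,Y_k$ for $k\in[m]$, and $Z_v$ for $v\in[m/2]$. Each cell $c$ consists of two states $(c,+1)$ and $(c,-1)$. From either state, action 1 leads to an absorbing state $W_1$, and every other action leads to an absorbing state $W_2$. A task of type $\tau$ has reward 1 in $W_\tau$, and we say that it \emph{wins} if it gets there.

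To \emph{enter $c$ with tilt} $\sigma\in\{-1,0,1\}$ means to move to $(c,b)$ with probability $(1+\theta\sigma b)/2$.

From the entry state of the block, every action leads to one of two branches, with probability $1/2$ each.

\noindent\textbf{Row branch.} The next state is the root of a deterministic tree with $m$ leaves at depth $h=\lceil\log_Am\rceil$, in which actions select children. Using levels of sizes $\lceil m/A^t\rceil$, the tree has at most $3m$ states. A \emph{row} is a pair of a leaf and an action. The set $\Rcal$ of rows has size $mA$.

Each row $j$ carries strings $x_j,y_j\in\{\pm1\}^m$. When row $j$ is played, the state stays at the leaf with probability $\gamma$. Otherwise it enters a uniformly chosen one of the $2m$ cells $X_k,Y_k$, with the following tilt.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & cell $X_k$ & cell $Y_k$\\
\midrule
type 1 & $x_{j,k}$ & $0$\\
type 2 & $0$ & $-y_{j,k}$\\
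\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Check branch.} The next state is the root of the $k$th \emph{check tree}, for a uniform $k\in[m]$. This is a deterministic binary tree of depth 4, in which actions select children. Its 16 leaves are labeled by the sign patterns $(b_1,\dots,b_5)$ with product 1. The five \emph{slots} of check $k$ point to the cells $X_k,Y_k,Z_{v(k,1)},Z_{v(k,2)},Z_{v(k,3)}$. At a leaf, under every action, the state stays with probability $\gamma$. Otherwise it enters the cell of a uniform slot $t$, with tilt $b_t$ in type 1 and $-b_t$ in type 2.

The block has at most $39m+3$ states. The type 1 kernel depends only on the strings $x_j$, and the type 2 kernel only on the strings $y_j$.

Let $G_\tau(\pi)$ be the normalized return of type $\tau$ from the entry state, and let $\bar G=(G_1+G_2)/2$. Let $R_\pi$ be the law of the row on which $\pi$ leaves the row tree, given that branch. It depends neither on the type nor on the strings. Finally, define
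\[
w_1=\frac{\gamma^{h+3}}{2(1+\gamma)},\qquad w_2=\frac{\gamma^7}{2(1+\gamma)},\qquad g^\star=w_1\Big(\frac12+\frac\theta4\Big)+w_2\Big(\frac12+\frac\theta2\Big).
\]
Since $h\leq H+1$ and $\gamma^H\geq1/4$, we have $w_1,w_2\in[1/384,1/4]$ and $g^\star\leq1/2$.

\subsection{The Two Families}

In both families, unspecified rewards are zero and unspecified transitions are self-loops. A task is \emph{unconstrained} if $\ell_i=-1$ and $u_i=2$.

\noindent\textbf{Unconstrained family.} There is $n=1$ pair of block kernels, one of each type. We use $\lfloor N/2\rfloor$ copies of each. If $N$ is odd, we add a task with zero reward and the type 2 kernel. All tasks are unconstrained and start at the entry state.

\noindent\textbf{Constrained family ($N\geq8$).} Let $B=\min\{m,\lfloor(N/8)^{1/D}\rfloor\}$ and $n=B^D$. Then $2n\leq N/4$, and $n=\Omega(N)$ because $N\leq S^D$. For each $p\in[B]^D$ there is a pair of tasks, one of each type. All pairs use the same block states, but each pair has its own strings. The other $N-2n$ tasks are unconstrained \emph{fillers}.

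All tasks begin in a new start state. There, every action other than 1 leads to an absorbing state $Q$, which has reward 1 for paired tasks and 0 for fillers. Action 1 takes a filler to $W_1$, where it has reward 1. It takes a paired task to its first gate state, defined next.

The gate states are $(d,t)$ for $d\in[D]$ and $t\in\{0,\dots,B\}$. Action 1 means ``yes'' and the other actions mean ``no'', except that every action means ``yes'' at $(d,0)$ and ``no'' at $(d,B)$. The tasks of pair $p$ visit the $2D$ distinct states
\[
(1,p_1-1),\ (1,p_1),\ \dots,\ (D,p_D-1),\ (D,p_D)
\]
in order, as long as the answers are yes, no, \dots, yes, no. If all answers match, they move to the entry state of the block. If the first mismatch is at the $t$th of these states, they move to an absorbing state $Q_t$ with reward $\gamma^{2D-t}g^\star$.

With $\lambda=\gamma^{2D+1}$, each paired task has bounds $\ell_i=\lambda g^\star-\epsilon$ and $u_i=2$. The construction uses at most $(44+4D)m\leq S$ states, and we pad it with unreachable ones.

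\noindent\textbf{Distributions.} In either family, let $\mathcal W$ be the set of indices $\omega=(p,j)$, where $p$ is a pair and $j$ a row. Thus $|\mathcal W|=nmA$. An instance is determined by $\mathbf x=(x_\omega)$ and $\mathbf y=(y_\omega)$, and its rewards and bounds do not depend on them. Under $\Pb_0$, all strings are independent and uniform. Under $\Pb_\omega$, the pair $(x_\omega,y_\omega)$ has law $\nu$ instead. We call $\omega$ \emph{isolated} if $(x_\omega,y_\omega)$ is near and all other $(x_{\omega'},y_{\omega'})$ are far.

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:sample}}

The upper bound is Proposition~\ref{prop:pool}. The lower bound rests on two propositions, which we also use for Theorems~\ref{thm:comm} and~\ref{thm:relax}. The first says that a solution reveals the planted row.

\begin{prop}\label{prop:decode}
Every instance in either family satisfies Assumption~\ref{as:slater}. If $(p,j)$ is isolated, every $\epsilon$-solution $\pi$ has $R_\pi(j)\geq3/4$. In the unconstrained family the same holds for mixed $\epsilon$-solutions, with $R_\pi$ averaged over the mixture.
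\end{prop}

The second says that detecting the planted strings takes much information. We call a finite-valued observation $T$ \emph{separable} if $\Pr(T=t\mid\mathbf x,\mathbf y)=a_t(\mathbf x)\,a'_t(\mathbf y)$ for nonnegative functions $a_t,a'_t$. We write $I_0$ for mutual information under $\Pb_0$, and $\Pb^T$ for the law of $T$ under $\Pb$.

\begin{prop}\label{prop:info}
Every separable observation satisfies
\[
\frac1{|\mathcal W|}\sum_{\omega\in\mathcal W}\TV(\Pb_\omega^T,\Pb_0^T)\leq\frac1{\kappa m}\Big(\frac{I_0(T;\mathbf x,\mathbf y)}{|\mathcal W|}+1\Big)+e^{-\kappa m}.
\]
\end{prop}

Use the constrained family if $N\geq8$ and the unconstrained family otherwise. In both cases $n=\Omega(N)$.

\noindent\textbf{The planted index is isolated.} By Hoeffding's inequality and a union bound over $z$, a uniform pair of strings fails to be far with probability at most
\[
2^{m/2}e^{-2(9/20)^2m}\leq e^{-m/20}.
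\]
By the Chernoff bound, a pair drawn from $\nu$ fails to be near with probability at most $e^{-\eta m/3}$. Since $|\mathcal W|\leq S^{2D+1}$, we can choose $S_0$ so that $\omega$ is isolated with $\Pb_\omega$-probability at least $11/12$. We also require $\kappa m\geq8$, which implies $mA\geq12$.

\noindent\textbf{The information inequality.} Take an algorithm that finds an $\epsilon$-solution $\pi$, and let $\hat\jmath$ be a most likely row under $R_\pi$. Draw $\omega=(p,j)$ uniformly and then an instance from $\Pb_\omega$. By Proposition~\ref{prop:decode}, $\hat\jmath=j$ with probability at least $2/3-1/12=7/12$. Fix the internal randomness of the algorithm so that this remains true.

If the instance is drawn from $\Pb_0$ instead, then $\hat\jmath$ is independent of $j$, so $\hat\jmath=j$ with probability $1/(mA)\leq1/12$. Hence, for any observation $T$ that determines $\hat\jmath$, the average of $\TV(\Pb_\omega^T,\Pb_0^T)$ is at least $1/2$. If $T$ is also separable, Proposition~\ref{prop:info} and $\kappa m\geq8$ give
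\begin{equation}\label{eq:key}
I_0(T;\mathbf x,\mathbf y)\geq\frac{\kappa m|\mathcal W|}4=\frac\kappa4\,nm^2A.
\end{equation}

\noindent\textbf{Information per sample.} Suppose that the algorithm uses at most $K$ samples, and let $T$ be the list of its queries and answers. The likelihood of $T$ is a product of transition probabilities, none of which depends on both $\mathbf x$ and $\mathbf y$. So $T$ is separable.

Let $\mathbb Q$ be the law of $T$ when all tilts in the row branch are set to zero. Only queries of rows distinguish an instance from this reference. Each contributes relative entropy at most
\[
(1-\gamma)\,\KL\big(\mathrm{Ber}(\tfrac{1+\theta}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\leq(1-\gamma)\theta^2.
\]
The chain rule then gives
\begin{equation}\label{eq:persample}
I_0(T;\mathbf x,\mathbf y)\leq\E_0\,\KL\big(\Pr(T\in\cdot\mid\mathbf x,\mathbf y)\,\|\,\mathbb Q\big)\leq\frac{K\theta^2}H .
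\end{equation}
Combining Eqs.~\eqref{eq:key} and~\eqref{eq:persample} with $\theta=\epsilon/\eta$ yields $K\geq\kappa\eta^2nm^2AH/(4\epsilon^2)=\Omega(NS^2AH/\epsilon^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}

Use the same family as above. Give the tasks with type 1 kernels to the group of size $\lfloor N/2\rfloor$ and those with type 2 kernels to the other group. Fillers take the remaining places. The first group's input is then a function of $\mathbf x$, and the second group's is a function of $\mathbf y$.

Suppose that at most $C$ bits pass between the groups. Fix the randomness as in the previous proof. Let $T$ consist of the bits exchanged, followed by $\hat\jmath$ as announced by the group that holds the output. This is the transcript of a deterministic two-party protocol. The inputs that produce a given transcript form a product set, so $T$ is separable.

Since $T$ takes at most $2^{C+1}mA$ values, Eq.~\eqref{eq:key} gives
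\begin{equation}\label{eq:bits}
(C+1)\log2+\log(mA)\geq\frac\kappa4\,nm^2A .
\end{equation}
For $S_0$ large enough, this implies $C=\Omega(nm^2A)=\Omega(NS^2A)$. \qed

\subsection{Proof of Theorem~\ref{thm:relax}}

\noindent\textbf{Lower bounds.} Apply the two proofs above to the unconstrained family, for which Proposition~\ref{prop:decode} covers mixtures. Eqs.~\eqref{eq:key}--\eqref{eq:bits} with $n=1$ give the claimed bounds. The two types of kernel differ only in their tilts. Their total variation distance is therefore at most $(1-\gamma)\theta=\epsilon/(\epsilon_0H)$ at every state-action pair.

\noindent\textbf{Upper bounds.} Set $\zeta=\epsilon/10$. We use two lemmas.

\begin{lem}\label{lem:sim}
Let $J,J'$ be the normalized returns of one policy under kernels $P,P'$, with the same initial distribution and the same reward in $[0,1]$. Then
\[
|J-J'|\leq H\max_{s,a}\TV\big(P'(\cdot\mid s,a),P(\cdot\mid s,a)\big),\qquad
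|J-J'|^2\leq\frac H2\max_{s,a}\KL\big(P'(\cdot\mid s,a)\,\|\,P(\cdot\mid s,a)\big).
\]
\end{lem}

\begin{lem}\label{lem:plan}
Let $\beta\in\mathbb R^N$ be known to all agents, with $\|\beta\|_1\leq1$, and let $\delta\in(0,1/2)$. With probability $1-\delta$, the agents can agree on a stationary policy that maximizes $\sum_i\beta_iJ_i$ up to error $E=4\zeta$, using $\Ot(S^2A)\log(1/\delta)$ samples or bits. Under the hypothesis of part (c), they can achieve error $E=2\zeta+2H\Delta$ with $\Ot(SA)\log(1/\delta)$ bits.
\end{lem}

Part (a) is Lemma~\ref{lem:plan} with $\beta_i=1/N$.

For parts (b) and (c), the agents clip their bounds to $[0,1]$, round them outward by at most $\zeta$ within $[0,1]$, and post them. For each multiple $v$ of $\zeta$ in $[0,1]$, consider the $2N+1$ slack functions
\[
J_0-v,\qquad J_i-\ell_i,\qquad u_i-J_i .
\]
Collect them in a vector $\psi(\pi)\in[-1,1]^{2N+1}$. Let $L=\lceil H\log(1/\zeta)\rceil$, and let $J_i^L$ be the return truncated to $L$ steps, so that $|J_i-J_i^L|\leq\zeta$.

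For each $v$, run Hedge \citep{freund1997} over the slack functions for $K=\Ocal(\zeta^{-2}\log(N/\zeta))$ rounds. In round $t$ it supplies a distribution $\mu_t$. Up to an additive constant, $\langle\mu_t,\psi\rangle$ has the form $\sum_i\beta_iJ_i$ with $\|\beta\|_1\leq1$. Lemma~\ref{lem:plan} gives a policy $\pi_t$ that maximizes it up to $E$.

Each agent then posts one random bit with mean $J_i^L(\pi_t)$, which takes one rollout of length $L$. Substituting these bits for the returns gives a vector $\hat\psi_t\in[-1,1]^{2N+1}$, which Hedge receives as its loss. Its regret is $\Ocal(\sqrt{K\log(2N+1)})$, so
\[
\frac1K\sum_t\langle\mu_t,\hat\psi_t\rangle\leq\min_e\frac1K\sum_t\hat\psi_{t,e}+\zeta .
\]
Take $\delta$ to be a small multiple of $\zeta/K$. By Azuma's inequality and a union bound, the following hold for all $v$ with probability at least $2/3$. All calls to Lemma~\ref{lem:plan} succeed, and
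\[
\Big\|\frac1K\sum_t\big(\hat\psi_t-\psi(\pi_t)\big)\Big\|_\infty\leq2\zeta,\qquad
\Big|\frac1K\sum_t\big\langle\mu_t,\hat\psi_t-\psi(\pi_t)\big\rangle\Big|\leq2\zeta .
\]

Accept $v$ if every coordinate of $\frac1K\sum_t\hat\psi_t$ is at least $-E-3\zeta$. If $v\leq J^\star$, an optimal policy has nonnegative slacks. Then $\langle\mu_t,\psi(\pi_t)\rangle\geq-E$ for all $t$, and $v$ is accepted. The largest accepted $v$ is therefore at least $J^\star-\zeta$. The uniform mixture of its policies has true slacks at least $-E-5\zeta$, so it is a mixed $(E+6\zeta)$-solution. With $E=4\zeta$, this proves (b).

For (c), agent 1 averages the occupancy measures of these policies under $P_1$. The average is the occupancy measure of a stationary policy \citep{altman1999}, which agent 1 outputs. Under $P_1$, this policy and the mixture have equal returns for every reward. By Lemma~\ref{lem:sim}, their true returns differ by at most $2H\Delta$. The total error is $E+6\zeta+2H\Delta\leq\epsilon+4H\Delta$. \qed

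\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:pool}}

Suppose that the approximate models give every $J_i(\pi)$ to within $\zeta$. Widen all bounds by $\zeta$ and solve the approximate problem. An optimal policy of Eq.~\eqref{eq:problem} is feasible for it, so the result is a $2\zeta$-solution.

\noindent\textbf{Samples.} Let $\hat P$ be the empirical law of $M$ draws from a distribution $P$ on $S$ points. \citet{agrawal2020} proves that
\[
\E\exp\big(t\,\KL(\hat P\|P)\big)\leq(1-t/M)^{-(S-1)}\qquad\text{for }0\leq t<M.
\]
Take $t=M/2$ and $M=\lceil4H(S+\log(3NSA))/\epsilon^2\rceil$. By Markov's inequality and a union bound, all $NSA$ empirical distributions have relative entropy at most $\epsilon^2/(2H)$, with probability at least $2/3$. Lemma~\ref{lem:sim} then gives $\zeta=\epsilon/2$.

\noindent\textbf{Bits.} Round each next-state distribution to one whose entries are multiples of $1/M$, where now $M=\lceil8SH/\epsilon\rceil$. The total variation error is at most $S/M$, and the result takes $\lceil\log_2\binom{M+S}{S}\rceil=\Ocal(S\log(2H/\epsilon))$ bits. Round the rewards to within $\epsilon/8$. Lemma~\ref{lem:sim} gives $\zeta=\epsilon/4$. Clipping the bounds to $[0,1]$ and rounding them outward by at most $\epsilon/4$ adds at most $\epsilon/4$ to the error. \qed

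\subsection{Proof of Proposition~\ref{prop:decode}}

We first record what the test block does.

\begin{lem}\label{lem:block}
Every stationary policy satisfies
\begin{equation}\label{eq:sound}
g^\star-\bar G(\pi)\geq c_0\theta\cdot R_\pi\{j:(x_j,y_j)\text{ is far}\}.
\end{equation}
If some $(x_j,y_j)$ is near, then some deterministic policy has $G_1=G_2\geq g^\star-\epsilon$.
\end{lem}

\noindent\textbf{Unconstrained family.} Slater's condition is immediate. We have $J_0=\varphi\bar G$ with $\varphi=2\lfloor N/2\rfloor/N\geq2/3$. If an index is isolated, Lemma~\ref{lem:block} shows that an $\epsilon$-solution satisfies
\[
g^\star-\bar G\leq\epsilon+\epsilon/\varphi\leq\tfrac52\eta\theta\leq c_0\theta/4 .
\]
By Eq.~\eqref{eq:sound}, the far rows have total probability at most $1/4$. Both sides of Eq.~\eqref{eq:sound} can be averaged, so the argument applies to mixtures as well.

\noindent\textbf{Constrained family.} Let $q$ be the probability of moving to $Q$ from the start state. Let $\chi(d,t)$ be the probability of ``yes'' at gate state $(d,t)$. After action 1, pair $p$ reaches the block with probability
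\[
\alpha_p=\prod_{d=1}^D\chi(d,p_d-1)\big(1-\chi(d,p_d)\big).
\]
A mismatch at the $t$th gate state gives return $\gamma^{t+1}\gamma^{2D-t}g^\star=\lambda g^\star$. The block is entered at time $2D+1$. Writing $G_{p,\tau}$ for the block returns of pair $p$, the return of its task of type $\tau$ is therefore
\begin{equation}\label{eq:return}
J_{p,\tau}=q\gamma+(1-q)\lambda\big((1-\alpha_p)g^\star+\alpha_pG_{p,\tau}\big).
\end{equation}
Each filler has return $(1-q)\gamma$. The choice $q=1$ satisfies Assumption~\ref{as:slater}, because $\gamma-\lambda g^\star\geq\gamma/2\geq1/4$.

Now let $(p^\star,j^\star)$ be isolated. Put $\varphi=2n/N\leq1/4$ and $M=\varphi\lambda g^\star+(1-\varphi)\gamma$. Consider the policy that has $q=0$, answers ``yes'' at $(d,t)$ exactly when $t<p_d^\star$, and follows the policy of Lemma~\ref{lem:block} for pair $p^\star$. It has $\alpha_{p^\star}=1$, and $\alpha_p=0$ for all other pairs. By Eq.~\eqref{eq:return} it is feasible, and it shows that $J^\star\geq M-\epsilon$.

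Let $\pi$ be an $\epsilon$-solution. Since $\bar G_p\leq g^\star$ for every pair,
\[
M-2\epsilon\leq J_0(\pi)\leq(1-q)M+q\varphi\gamma\leq M-q\gamma(1-2\varphi)\leq M-q/4 .
\]
Hence $q\leq8\epsilon$.

For each $d$, we have $\chi(d,0)=1$ and $\chi(d,B)=0$. Let $p_d$ be the first $t$ with $\chi(d,t)\leq1/2$. The resulting pair $p$ has $\alpha_p\geq4^{-D}$. This is the step that fails for mixtures. Averaging the two lower-bound constraints of this pair and using Eq.~\eqref{eq:return}, we get
\[
\lambda g^\star-2\epsilon\leq\tfrac12(J_{p,1}+J_{p,2})\leq q+\lambda g^\star-\lambda\alpha_p(g^\star-\bar G_p).
\]
Since $\lambda\geq2^{-2D-1}$, it follows that
\[
g^\star-\bar G_p\leq20\cdot16^D\epsilon=c_0\theta/4 .
\]
By Eq.~\eqref{eq:sound}, the rows that are far for pair $p$ have probability at most $1/4$. As $(p^\star,j^\star)$ is isolated, this forces $p=p^\star$ and $R_\pi(j^\star)\geq3/4$. \qed

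\subsection{Proof of Proposition~\ref{prop:info}}

In this proof and the next lemma, $\E f$ and $\|f\|_2$ refer to the uniform law on $\{\pm1\}^m$.

\begin{lem}\label{lem:corr}
For all $f,g:\{\pm1\}^m\to\mathbb R$,
\[
\big|\E_\nu[f(x)g(y)]-\E f\,\E g\big|\leq e^{-2\kappa m}\|f\|_2\|g\|_2 .
\]
\end{lem}

Fix $\omega$ and a value $t$ with $\Pb_0(T=t)>0$. Since $T$ is separable, $\mathbf x$ and $\mathbf y$ are independent under $\Pb_0$ given $T=t$. Let $f_t$ and $g_t$ be the conditional densities of $x_\omega$ and $y_\omega$ with respect to the uniform law. The likelihood ratio of $\Pb_\omega$ to $\Pb_0$ is $4^m\nu(x_\omega,y_\omega)$, so
\begin{equation}\label{eq:ratio}
\Pb_\omega(T=t)=\Pb_0(T=t)\,\E_\nu[f_t(x)g_t(y)].
\end{equation}

Set $\Lambda=e^{\kappa m}$, and truncate the densities to $\bar f_t=f_t\mathbf 1\{f_t\leq\Lambda\}$ and $\bar g_t=g_t\mathbf 1\{g_t\leq\Lambda\}$. Then $\|\bar f_t\|_2^2\leq\Lambda$ and $\|\bar g_t\|_2^2\leq\Lambda$. Since $u\log u\geq-1/2$ for $u\geq0$,
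\[
1-\E\bar f_t=\E[f_t\mathbf 1\{f_t>\Lambda\}]\leq\frac{\E[f_t\log f_t]+1/2}{\kappa m},
\]
and the same holds for $g_t$. By Lemma~\ref{lem:corr},
\[
1-\E_\nu[f_tg_t]\leq1-\E\bar f_t\,\E\bar g_t+e^{-2\kappa m}\Lambda
\leq\frac{\E[f_t\log f_t]+\E[g_t\log g_t]+1}{\kappa m}+e^{-\kappa m}.
\]
The right side is nonnegative, so it also bounds the positive part of the left side. Averaging over $t$ under $\Pb_0$ and using Eq.~\eqref{eq:ratio} gives
\[
\TV(\Pb_\omega^T,\Pb_0^T)\leq\frac{I_0(T;x_\omega)+I_0(T;y_\omega)+1}{\kappa m}+e^{-\kappa m}.
\]
All strings are independent under $\Pb_0$, so $\sum_\omega\big(I_0(T;x_\omega)+I_0(T;y_\omega)\big)\leq I_0(T;\mathbf x,\mathbf y)$. Averaging over $\omega$ finishes the proof. \qed

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:code}}

Choose all indices independently and uniformly. A set $U$ of size $u$ violates the property only if its $3u$ indices can be matched into equal pairs. There are at most $(3u)^{3u/2}$ matchings, and each consists of equal pairs with probability $(2/m)^{3u/2}$. The probability that some set violates the property is thus at most
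\[
\sum_{1\leq u\leq m/10^4}\Big(\frac{em}u\Big)^u\Big(\frac{6u}m\Big)^{3u/2}
\leq\sum_{1\leq u\leq m/10^4}\Big(40\sqrt{\frac um}\Big)^u\leq\sum_{u\geq1}(0.4)^u<1 .
\]
So a suitable choice exists. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}

Let $\tau$ be independent of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\geq0$. Then $J=\E\,r(s_\tau,a_\tau)$ and $\E\tau\leq H$. Coupling the two trajectories step by step up to time $\tau$ gives the first bound. By the chain rule, the relative entropy between the stopped trajectories is at most $H$ times the largest relative entropy of one transition. Pinsker's inequality gives the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}

Let $L=\lceil H\log(1/\zeta)\rceil$. Let $\Sigma$ be the set of maps $\sigma$ that assign an action to every state and every time $t<L$, so $|\Sigma|=A^{SL}$. Drawing each $\sigma_t(s)$ independently from $\pi(\cdot\mid s)$ represents a stationary policy as a mixture over $\Sigma$. This mixture is the same for every task.

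A \emph{scenario} of task $i$ consists of an initial state drawn from $\rho$, a next state drawn from $P_i(\cdot\mid s,a)$ for each $(t,s,a)$, and a reward bit with mean $r_i(s,a)$ for each $(s,a)$, all independent. It takes $SAL$ samples and $\Ocal(SAL\log(2S))$ bits. Running any $\sigma$ in the scenario gives an unbiased estimate in $[0,1]$ of $J_i^L(\sigma)$.

Using shared randomness, select task $i$ with probability $|\beta_i|$. Its agent posts a scenario, and we multiply the resulting estimates by the sign of $\beta_i$. With the remaining probability, use the estimate zero. Repeat this $\Ocal((SL\log A+\log(1/\delta))/\zeta^2)$ times and average. By Hoeffding's inequality and a union bound, the average is within $\zeta$ of $\sum_i\beta_iJ_i^L(\sigma)$ for all $\sigma$, with probability $1-\delta$. Taking mixtures, we obtain $\sum_i\beta_iJ_i(\pi)$ to within $2\zeta$ for all stationary $\pi$. A maximizer of this estimate has error at most $4\zeta$.

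Under the hypothesis of part (c), the selected agents post only their reward bits. After $\Ocal(\log(SA/\delta)/\zeta^2)$ repetitions, the signed average $\hat r$ is entrywise within $\zeta$ of $\sum_i\beta_ir_i$, with probability $1-\delta$. By Lemma~\ref{lem:sim}, the return of every policy in the MDP $(P_1,\hat r)$ is within $\zeta+H\Delta$ of $\sum_i\beta_iJ_i$. Agent 1 posts a deterministic optimal policy of this MDP, using $\Ocal(S\log(2A))$ bits. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

The normalized return of a type is $\E[\gamma^t\mathbf 1\{\text{win}\}]$, where $t$ is the absorption time. The number $t'$ of steps needed to leave a leaf is geometric, with $\E\gamma^{t'}=\gamma/(1+\gamma)$. It is independent of the leaf, the exit action, the cell entered, and the winner. Absorption occurs at time $h+2+t'$ in the row branch and at time $6+t'$ in the check branch. Therefore
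\[
G_\tau=w_1\Pr(\text{type $\tau$ wins}\mid\text{row branch})+w_2\Pr(\text{type $\tau$ wins}\mid\text{check branch}).
\]
Both types have the same joint law of leaf, exit action, slot, and cell. Only their tilts differ.

For a cell $c$, let $q_\pm$ be the probability of action 1 at $(c,\pm1)$. Put $\bar q=(q_++q_-)/2$ and $f(c)=q_+-q_-\in[-1,1]$. If the two types enter $c$ with tilts $\sigma_1$ and $\sigma_2$, they win with probabilities
\begin{equation}\label{eq:win}
\bar q+\tfrac\theta2\sigma_1f(c)\qquad\text{and}\qquad1-\bar q-\tfrac\theta2\sigma_2f(c).
\end{equation}
The average is $\frac12+\frac\theta4(\sigma_1-\sigma_2)f(c)$. In the row branch, $\sigma_1-\sigma_2$ equals $x_{j,k}$ at $X_k$ and $y_{j,k}$ at $Y_k$. In the check branch, it equals $2b_t$ at slot $t$.

\noindent\textbf{Upper bound on $\bar G$.} Draw random signs $F(c)\in\{\pm1\}$ with $\E F(c)=f(c)$, independently of everything else. Draw $j\sim R_\pi$. Let $d_X$ and $d_Y$ be the fractions of $k$ with $F(X_k)\neq x_{j,k}$ and with $F(Y_k)\neq y_{j,k}$. Let $d_C$ be the fraction of checks for which the product of $F$ over the five slots is $-1$. In such a check, every leaf label disagrees with $F$ in at least one slot. Hence
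\[
g^\star-\bar G\geq\frac{\theta w_1}4\,\E[d_X+d_Y]+\frac{\theta w_2}5\,\E[d_C]\geq\frac\theta{1920}\,\E[d_X+d_Y+d_C].
\]
Put $z_v=F(Z_v)$. Any $k$ with $x_{j,k}y_{j,k}\neq\Gamma_k(z)$ is counted in at least one of $d_X,d_Y,d_C$. So $d_X+d_Y+d_C\geq\operatorname{dist}(x_j,y_j)$, which exceeds $1/20$ for a far row. This proves Eq.~\eqref{eq:sound}.

\noindent\textbf{A policy for a near row.} Let $z$ attain $\operatorname{dist}(x_j,y_j)\leq2\eta$. Set $F(X_k)=x_{j,k}$, $F(Y_k)=y_{j,k}$, and $F(Z_v)=z_v$. The policy selects row $j$, and plays action 1 at $(c,b)$ exactly when $b=F(c)$. Thus $\bar q=1/2$ and $f=F$.

In each check tree, the policy selects the leaf that agrees with $F$ if there is one, and otherwise a leaf that disagrees in one slot. The second case occurs for at most a $2\eta$ fraction of the checks. By Eq.~\eqref{eq:win}, both types win with probability $\frac12+\frac\theta4$ in the row branch. In the check branch they win with equal probability, which is at least $\frac12+\frac\theta2-\frac{2\eta\theta}5$. Hence $G_1=G_2\geq g^\star-\eta\theta=g^\star-\epsilon$. \qed

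\subsection{Proof of Lemma~\ref{lem:corr}}

For $U\subseteq[m]$, write $x_U=\prod_{k\in U}x_k$. Under $\nu$, the string $x$ is uniform and independent of $(z,e)$. So $\E_\nu[x_Uy_{U'}]=0$ unless $U=U'$, and
\[
\E_\nu[x_Uy_U]=(1-2\eta)^{|U|}\,\E_z\prod_{k\in U}\Gamma_k(z).
\]
If $0<|U|\leq m/10^4$, the last expectation vanishes by Lemma~\ref{lem:code}. For larger $U$, the right side has absolute value at most $e^{-2\eta m/10^4}=e^{-2\kappa m}$. Expanding $f$ and $g$ in the Fourier basis gives
\[
\big|\E_\nu[fg]-\E f\,\E g\big|\leq e^{-2\kappa m}\sum_{U\neq\emptyset}|\hat f(U)\hat g(U)|\leq e^{-2\kappa m}\|f\|_2\|g\|_2,
\]
by the Cauchy--Schwarz inequality and Parseval's identity. \qed

\end{document}
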